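\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\mc}{\mathcal}

\title{Quantile Selection Games Have a Continuum of Closed-Loop Equilibria above a Prize Level Independent of the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ranking quantilized mean-field games approximate competitions in which a fixed share of the agents is selected at a deadline. We study the finite competition itself. Each of $N$ agents controls the drift of a Brownian state at quadratic cost, using the past of all states, and the $k$ agents with the highest terminal states each receive a normalized prize $\lambda$.

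The limiting game has exactly one equilibrium for every prize. We prove that there is an absolute constant $\lambda_*$ such that, for $\lambda>\lambda_*$, the Nash equilibrium payoffs of the finite game contain an open subset of $\R^N$. This holds for every $N\ge2$, every $1\le k<N$, every horizon and every initial state. Uniqueness holds when the prize is small in terms of $N$, and for any prize when the selection rule is smoothed.

For two agents and $\lambda\to\infty$, we determine the set of equilibrium payoffs, an explicit lens, up to a bounded displacement of its two tips. In particular, from any fixed initial state, either agent can be selected with probability tending to one at a bounded total cost of effort. We interpret the results for early-stage venture investments.
\end{abstract}

\section{Introduction}

Mean-field games (MFGs) replace a game among many agents by the problem of one agent facing a population \cite{HMC,LL}. This replacement is best understood when the finite game has one equilibrium, described by a smooth solution of its Nash system, as in the convergence theory of \cite{CDLL}. With nondegenerate noise, quadratic effort costs and regular terminal data, such a solution exists on every horizon \cite{BF,XZ}. Multiple equilibria are therefore usually expected from the limiting model and not from the finite game.

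Foguen Tchuendom, Firoozi and Breton \cite{FFB} recently introduced ranking quantilized MFGs. A coordinator, such as a venture capital firm, selects the agents whose terminal states reach the sample $\alpha$-quantile and treats all of them alike. The object of interest in \cite{FFB} is a Nash equilibrium of this $N$-player competition. The authors represent the wish to be selected by two continuous penalties, study the limiting games, and obtain an $\epsilon$-Nash equilibrium for one of them.

In this work, we consider exact equilibria of the finite competition when selection is worth a fixed prize. We find that the usual expectation is reversed. The limiting model is well posed, while the finite game is indeterminate once the prize exceeds an absolute constant. Since this constant depends on neither the population size nor the quota, the result applies in the mean-field scaling, where the prize and $\alpha$ are fixed and $N$ grows.

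Rank-based MFGs with drift control are analyzed in \cite{BZ16,BZ21}. With two agents, our game is a continuous-time version of the tournament of Lazear and Rosen \cite{LR}, whose Markov equilibrium was characterized by Ryvkin \cite{Ryv}. Equilibria correspond to bounded solutions of a quadratic system of backward stochastic differential equations (BSDEs). Uniqueness for such systems is known for small data \cite{Tev} and, among continuous Markovian solutions under structural conditions, for H\"older data \cite{XZ}. The closest negative result that we can cite is due to Wang \cite{Wang}. For the system of a different two-player game, it constructs two solutions with the same terminal condition, and it shows that terminal conditions with two values give uniqueness there. Our terminal condition is imposed by the selection rule, depends only on the terminal state, and takes two values when $N=2$.

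Several ideas are borrowed. Treating continuation payoffs as controlled states goes back to \cite{APS}, and Sannikov \cite{San} described the boundary of a payoff set by a curvature equation. Matrix stochastic exponentials are known to govern uniqueness for linear BSDE systems \cite{JZ}. Deducing non-uniqueness from the instability of a scale-invariant solution is in the spirit of \cite{JS}.

Our contributions are the following.
\begin{itemize}
\item We prove that, above a universal prize level, the equilibrium payoffs have nonempty interior for all population sizes, quotas and initial states (Theorem~\ref{thm:N}). When two agents are tied for the last place and the others are far enough away, the indeterminacy has a size bounded below independently of $N$.
\item We identify the cause. The equilibrium of a duel for the last place amplifies small path-dependent changes of continuation payoffs at every time scale before the deadline (Proposition~\ref{prop:growth}). Any Lipschitz smoothing of the rule restores uniqueness (Proposition~\ref{prop:unique}).
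\item For two agents, we give an explicit outer bound on equilibrium payoffs. We show that it is attained for large prizes, up to a bounded displacement of its tips (Theorem~\ref{thm:two}).
\end{itemize}

Section~\ref{sec:model} presents the model. Section~\ref{sec:N} treats an arbitrary number of agents and Section~\ref{sec:two} treats two agents. Section~\ref{sec:app} returns to venture investments, and Section~\ref{sec:end} concludes.

\section{Ranking Quantilized Games with a Fixed Prize}\label{sec:model}

\subsection{$N$-Player Game Model}

In \cite{FFB}, agent $i$ has dynamics $dx^i_t=(\gamma_t+bu^i_t)dt+\sigma dw^i_t$ and running cost $\frac r2(u^i_t)^2$. It is selected if $x^i_T$ reaches the sample $\alpha$-quantile. Thus $k=N-\lceil\alpha N\rceil+1$ agents are selected, and $1\le k<N$ when $\alpha N>1$. Suppose that selection is worth $\Pi>0$. Subtracting $\int\gamma\,dt$ and rescaling states, efforts and payoffs, we may take $\gamma=0$ and $b=\sigma=r=1$. The prize becomes
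\begin{equation}\label{eq:lambda}
\lambda=\frac{\Pi b^2}{r\sigma^2}.
\end{equation}

We use the closed-loop weak formulation. Let $X$ be the canonical process on $C([0,T];\R^N)$, let $\PP=\PP_x$ be Wiener measure started at $x\in\R^N$, and let $(\mc F_t)$ be the augmented filtration. Vectors and matrices carry the Euclidean norm, and $\Phi$ is the standard normal distribution function. For a progressive process $\zeta$, define the BMO norm by
\[
\|\zeta\|_{\PP}^2=\sup_{\varsigma}\Big\|\E\Big[\int_\varsigma^T|\zeta_t|^2dt\,\Big|\,\mc F_\varsigma\Big]\Big\|_\infty ,
\]
where $\varsigma$ ranges over stopping times. An admissible strategy is a real progressive process $u^i$ with $\|u^i\|_\PP<\infty$. A profile $u$ defines, by Girsanov's theorem, an equivalent measure $\PP^u$ under which $X-\int u\,dt$ is a Brownian motion with the martingale representation property. The norms $\|\cdot\|_\PP$ and $\|\cdot\|_{\PP^u}$ are equivalent, with constants that depend only on a bound for either $\|u\|_\PP$ or $\|u\|_{\PP^u}$ \cite[Chapters 2 and 3]{Kaz}.

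Let $G^i(x)=\lambda$ if $x^i$ is among the $k$ largest coordinates of $x$, and $G^i(x)=0$ otherwise. Terminal ties have probability zero. Agent $i$ maximizes
\[
J_i(u)=\E^u\Big[G^i(X_T)-\frac12\int_0^T(u^i_t)^2dt\Big].
\]
We write $\mc E(x)\subset\R^N$ for the set of payoff vectors of Nash equilibria. These are described by the system
\begin{equation}\label{eq:bsde}
dY^i_t=\tfrac12(Z^{ii}_t)^2dt+\sum_{j}Z^{ij}_t\big(dX^j_t-Z^{jj}_tdt\big),\qquad Y_T=G(X_T).
\end{equation}
A \emph{solution} is a progressive pair with $Y$ bounded and continuous and $\int_0^T|Z|^2dt<\infty$ almost surely. We denote the $i$th row of $Z$ by $Z^i$.

\begin{proposition}\label{prop:bsde}
Let $G:\R^N\to[0,\lambda]^N$ be any Borel function. A profile $u$ is a Nash equilibrium if and only if $u^i=Z^{ii}$ for all $i$, for some solution of \eqref{eq:bsde}. In that case $J(u)=Y_0$, $Y\in[0,\lambda]^N$ and $\|Z^i\|_{\PP^u}\le\lambda$.
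\end{proposition}

\begin{proof}
Given a solution, put $u^i=Z^{ii}$, and let $u^{(n)}$ be $u$ switched off when $\int|Z|^2dt$ reaches $n$. Up to that time, $Y^i-\frac12\int(u^i)^2dt$ is a $\PP^{u^{(n)}}$-martingale. Hence the norm of $u^{(n)}$ is bounded uniformly in $n$ under $\PP^{u^{(n)}}$, and so under $\PP$. Therefore $u$ is admissible. Let $\beta^i$ be $u$ with its $i$th coordinate halved. Then
\begin{equation}\label{eq:beta}
dY^i=Z^i\cdot(dX-\beta^idt),
\end{equation}
so $Y^i$ is a $\PP^{\beta^i}$-martingale and lies in $[0,\lambda]$. It\^o's formula for $(Y^i)^2$ under $\PP^u$ gives the bound on $Z^i$. For any deviation $\hat u^i$, with $\hat\E$ the resulting expectation,
\[
J_i(\hat u^i,u^{-i})=Y^i_0-\tfrac12\hat\E\int_0^T(\hat u^i-u^i)^2dt .
\]
Thus $u$ is an equilibrium with payoff $Y_0$.

Conversely, let $u$ be an equilibrium. The continuation payoff $Y^i_t=\E^u[G^i(X_T)-\frac12\int_t^T(u^i)^2ds\,|\,\mc F_t]$ is bounded and satisfies $dY^i=\frac12(u^i)^2dt+Z^i\cdot(dX-u\,dt)$ for some $Z^i$. It\^o's formula for $(Y^i+\|Y^i\|_\infty)^2$ shows that $Z^i$ has finite norm. The deviation $\hat u^i=Z^{ii}$ gains $\frac12\hat\E\int(Z^{ii}-u^i)^2dt$, so $u^i=Z^{ii}$.
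\end{proof}

\subsection{Limiting Model}\label{sec:limit}

Facing a deterministic threshold $q$, a representative agent has a unique optimal law, whose density with respect to $\PP_x$ is proportional to $\exp(\lambda\one_{\{X_T\ge q\}})$ \cite[Section 2]{BZ21}. For an initial distribution $\mu_0$, the quantilized consistency condition is therefore
\[
\int\frac{e^\lambda\,\Phi((x-q)/\sqrt T)}{1+(e^\lambda-1)\Phi((x-q)/\sqrt T)}\,\mu_0(dx)=1-\alpha .
\]
The left side decreases continuously and strictly from $1$ to $0$ in $q$. The limiting model thus has exactly one equilibrium for all $\lambda$, $\alpha$ and $\mu_0$.

\subsection{Two-Player Profiles}

Let $N=2$ and $k=1$. The probability that agent $1$ wins when nobody works is
\[
w_t=\Phi\Big(\frac{X^1_t-X^2_t}{\sqrt{2(T-t)}}\Big),\qquad dw_t=g_t(dX^1_t-dX^2_t),\qquad g_t=\frac{\Phi'(\Phi^{-1}(w_t))}{\sqrt{2(T-t)}} .
\]
It is continuous on $[0,T]$, lies in $(0,1)$ before $T$, and ends in $\{0,1\}$. Define an increasing bijection $\mu:\R\to(0,1)$ and a function $\Psi$ by
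\[
\ell=\frac1{1-\mu}-\frac1\mu+2\log\frac{\mu}{1-\mu},\qquad \Psi(\ell)=-2\log(1-\mu(\ell)).
\]
Then $\mu'=\mu^2(1-\mu)^2$, $\mu(-\ell)=1-\mu(\ell)$ and $\Psi(0)=2\log2$. The functions $p_1(\ell)=\Psi'(\ell)=2\mu^2(1-\mu)$ and $p_2(\ell)=\Psi'(-\ell)=2\mu(1-\mu)^2$ satisfy
\begin{equation}\label{eq:ode}
p_1'=p_1p_2-\tfrac12p_1^2,\qquad p_2'=\tfrac12p_2^2-p_1p_2 .
\end{equation}
As $\ell\to+\infty$,
\begin{equation}\label{eq:asym}
\Psi(\ell)=2\log\ell+o(1),\qquad\Psi(-\ell)\sim2/\ell,\qquad p_1\sim2/\ell,\qquad p_2\sim2/\ell^2 .
\end{equation}
A \emph{profile curve} is a function of $w$ of the form
\begin{equation}\label{eq:profile}
\big(c_1+\Psi(\ell),\;c_2+\Psi(-\ell)\big),\qquad\ell=\kappa(w-h),\quad\kappa>0 .
\end{equation}
By \eqref{eq:ode} and It\^o's formula, a profile curve evaluated at $w_t$ satisfies the dynamics in \eqref{eq:bsde}, with $Z^1=\kappa gp_1(1,-1)$ and $Z^2=\kappa gp_2(-1,1)$.

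Put $U=\lambda+2\sinh(\lambda/2)$, so that $\Psi(U)-\Psi(-U)=\lambda$. The choice
\begin{equation}\label{eq:markov}
\ell_t=U(2w_t-1),\qquad c_1=c_2=-\Psi(-U)
\end{equation}
also meets the terminal condition. This is the Markov equilibrium of \cite{Ryv} in our notation. We denote its payoff by $V(\tau,x^1-x^2)$, where $\tau=T-t$ is the remaining time.

\section{Arbitrary Number of Agents}\label{sec:N}

We construct a Markov equilibrium that is close to $V$ when only two agents contest the last place. We then show that $V$ is unstable and use this to build further equilibria.

\subsection{Markov Equilibrium}

In this subsection, constants depend only on $N$ and $\lambda$. The pair $Y_t=v(T-t,X_t)$, $Z=\nabla v$ has the dynamics \eqref{eq:bsde} when $v$ solves the Nash system
\begin{equation}\label{eq:nash}
\partial_\tau v^i=\tfrac12\Delta v^i+\tfrac12(\partial_iv^i)^2+\sum_{j\ne i}\partial_jv^j\,\partial_jv^i .
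\end{equation}
We need a gradient bound that does not depend on the regularity of the data. The use of BMO drifts for such estimates follows \cite{Jac}.

\begin{proposition}\label{prop:grad}
For every Lipschitz initial datum with values in $[0,\lambda]^N$, system \eqref{eq:nash} has a global solution with values in $[0,\lambda]^N$ and bounded gradient. It satisfies $\|\nabla v(\tau)\|_\infty\le K/\sqrt\tau$.
\end{proposition}

\begin{proof}
A local solution exists by Duhamel's formula. It is smooth for $\tau>0$, stays in $[0,\lambda]^N$ by the maximum principle, and continues while its gradient is bounded. It suffices to prove the estimate on an interval where the gradient is bounded.

\textit{(i) Modulus of continuity.} By \eqref{eq:beta}, $v^i(\tau,x)=\E^{\mathbb Q_x}[v^i(\tau-h,X_h)]$ with $\mathbb Q_x=\PP_x^{\beta^i}$. Proposition~\ref{prop:bsde} bounds the norm of $\beta^i$ under both $\PP_x$ and $\mathbb Q_x$. Hence $\E^{\mathbb Q_x}|X_h-x|^2\le Ch$, and the entropy of $\PP_x$ relative to $\mathbb Q_x$ is at most $C$. The latter bound shows that $\PP_x(A)\ge\frac14$ implies $\mathbb Q_x(A)\ge c>0$.

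If $|x-y|\le\sqrt h$, then $\PP_x(X_h\notin B)+\PP_y(X_h\in B)\ge2\Phi(-\frac12)>\frac12$ for every Borel set $B$. The laws of $X_h$ under $\mathbb Q_x$ and $\mathbb Q_y$ can therefore be coupled to agree with probability at least $c$. Let $\omega(\tau,\delta)$ be the supremum of $|v^i(\tau,x)-v^i(\tau,y)|$ over $i$ and $|x-y|\le\delta$. The coupling and Chebyshev's inequality give
\[
\omega(\tau,\delta)\le(1-c)\,\omega(\tau-\delta^2,L\delta)+C/L^2,\qquad L\ge2 .
\]
Iterating, $\omega(\tau,\delta)\le\lambda(1-c)^m+C/(cL^2)$ whenever $L^{2m}\delta^2\le\tau$. Thus $\omega(\tau,\delta)\le\omega_0(\delta/\sqrt\tau)$, where $\omega_0$ is nondecreasing, depends only on $N$ and $\lambda$, and has $\omega_0(0+)=0$.

\textit{(ii) Gradient bound.} Duhamel's formula gives
\[
\|\nabla v(\tau)\|_\infty\le C\,\frac{\omega(\tau-h,\sqrt h)}{\sqrt h}+C\sqrt h\sup_{[\tau-h,\tau]}\|\nabla v\|_\infty^2,
\]
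with $C\ge1$. Let $K=\sup_\tau\sqrt\tau\|\nabla v(\tau)\|_\infty$ and assume $K\ge1$. Choose $\tau$ at which this quantity is at least $K/2$, and take $\sqrt h=\sqrt\tau/(8CK)$. We obtain $K/2\le8C^2K\omega_0(1/K)+K/4$, which bounds $K$.
\end{proof}

We use two kinds of open cones, each carrying an explicit solution of \eqref{eq:nash}. For a set $S$ of $k$ agents, $\mc C_S$ consists of the states where all agents of $S$ are strictly above all others, and $v^S=\lambda\one_S$. A \emph{duel} $F$ consists of a pair $\{i,j\}$ and a set of $k-1$ other agents. In the cone $\mc C_F$, these $k-1$ agents are strictly above both $i$ and $j$, and the remaining ones are strictly below both. The solution $v^F$ equals $V(\tau,x^i-x^j)$ in the coordinates $i,j$, equals $\lambda$ for the agents above, and equals $0$ for those below. We write $d_S(x)$ and $d_F(x)$ for the distance from $x$ to the complement of the cone. If $N=2$, then $d_F=\infty$ and we take $v=V$ below.

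\begin{proposition}\label{prop:base}
System \eqref{eq:nash} has a smooth solution $v:(0,\infty)\times\R^N\to[0,\lambda]^N$ with $\|D^mv(\tau)\|_\infty\le K_m\tau^{-m/2}$ for all $m$, such that, for $\bullet=S$ or $F$,
\begin{equation}\label{eq:close}
|v-v^\bullet|+\sqrt\tau\,|\nabla v-\nabla v^\bullet|\le C\exp\big(-c\,d_\bullet(x)^2/\tau\big).
\end{equation}
Consequently $\bar Y_t=v(T-t,X_t)$ and $\bar Z_t=\nabla v(T-t,X_t)$ solve \eqref{eq:bsde}.
\end{proposition}

\begin{proof}
Let $m^i(x)$ be the $k$th largest of the coordinates other than $x^i$. Let $\tilde v$ solve \eqref{eq:nash} for $\tau\ge1$ with the Lipschitz datum $\tilde v^i(1,x)=V^1(1,x^i-m^i(x))$. By Proposition~\ref{prop:grad}, $|\nabla\tilde v|\le C/\sqrt\tau$. Interior regularity gives the higher derivative bounds for $\tau\ge2$.

Put $e=\tilde v-v^\bullet$ and $d=d_\bullet$. Since $V(1,z)$ reaches its limits at a Gaussian rate as $z\to\pm\infty$, we have $|e(1,\cdot)|\le C\exp(-cd^2)$. Moreover $|\partial_\tau e-\frac12\Delta e|\le C|\nabla e|/\sqrt\tau$, so
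\begin{equation}\label{eq:sub}
\partial_\tau|e|^2\le\tfrac12\Delta|e|^2+C|e|^2/\tau .
\end{equation}
Fix $(\tau,x)$ with $D=d(x)/\sqrt\tau\ge1$. Let $\tau_j=\max(4^{-j}\tau,1)$, and let $m$ be the first index with $\tau_m=1$. Set
\[
a_j=\sup\big\{|e(\tau_j,y)|^2:\ d(y)\ge\tfrac12(1+2^{-j/2})\,d(x)\big\}.
\]
By \eqref{eq:sub} and the Gaussian tail bound, $a_j\le Ca_{j+1}+C\exp(-cD^22^j)$ for $j<m$. The bound at time $1$ gives $a_m\le C\exp(-cD^22^m)$. Hence
\[
a_0\le\sum_{j\ge0}C^{j+1}\exp(-cD^22^j)\le C'\exp(-cD^2).
\]
Interpolation with the second derivative bound gives \eqref{eq:close} for $\tilde v$ and $\tau\ge2$.

The functions $v^\bullet$ and all these estimates are invariant under parabolic scaling. We take for $v$ a subsequential limit of $\tilde v(n^2\tau,nx)$. Almost surely $X_T$ lies in some $\mc C_S$, so \eqref{eq:close} gives the terminal condition and $\int_0^T|\bar Z|^2dt<\infty$.
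\end{proof}

\subsection{Linearized Model}

Let $\bar u^i=\bar Z^{ii}$, $\bar\PP=\PP^{\bar u}$ and $W=X-\int\bar u\,dt$. The pair $(\bar Y+\eta,\bar Z+\zeta)$ has the dynamics \eqref{eq:bsde} if and only if
\begin{equation}\label{eq:pert}
d\eta^i=\Big(-\sum_{j\ne i}\bar Z^{ij}\zeta^{jj}+\mc Q^i(\zeta)\Big)dt+\zeta^i\cdot dW,\qquad
\mc Q^i(\zeta)=\tfrac12(\zeta^{ii})^2-\sum_j\zeta^{ij}\zeta^{jj}.
\end{equation}
We first record two cases in which $\eta_T=0$ forces $\eta=0$. The arguments are standard.

\begin{proposition}\label{prop:unique}
The game has exactly one Nash equilibrium if $\lambda\le\lambda_0(N)$, for some $\lambda_0(N)>0$. The same holds for every $\lambda$ if $G$ is replaced by a Lipschitz function with values in $[0,\lambda]^N$.
\end{proposition}

\begin{proof}
Let $(\bar Y+\eta,\bar Z+\zeta)$ be a second solution. For $\lambda\le1$, Proposition~\ref{prop:bsde} bounds the $\bar\PP$-norms of $\bar Z$ and $\zeta$ by $C_N\lambda$. Equation \eqref{eq:pert} gives $\|\eta\|_\infty\le C_N\lambda\|\zeta\|_{\bar\PP}$, and It\^o's formula gives $\|\zeta\|_{\bar\PP}^2\le C_N\lambda\|\eta\|_\infty\|\zeta\|_{\bar\PP}$. Hence $\zeta=0$ for small $\lambda$.

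For Lipschitz $G$, Proposition~\ref{prop:grad} provides a solution with bounded $\bar Z$. Under the measure of the second equilibrium, $\eta^i$ has drift $\frac12(\zeta^{ii})^2-\sum_{j\ne i}\bar Z^{ij}\zeta^{jj}$. The drift of $\sum_i(\cosh2\eta^i-1)$ is therefore at least $|\zeta|^2-C|\eta||\zeta|\ge-C'|\eta|^2$. Gronwall's inequality gives $\eta=0$.
\end{proof}

The adjoint of the linear part of \eqref{eq:pert} is
\begin{equation}\label{eq:adj}
d\xi^j=\Big(\sum_{i\ne j}\xi^i\bar Z^{ij}\Big)dW^j .
\end{equation}
We write $\xi_{t'}=\Xi_{t,t'}\xi_t$ for its invertible flow.

\begin{proposition}\label{prop:small}
In \eqref{eq:pert} and \eqref{eq:adj}, let $\bar Z$ be any progressive process with $(t'-t)|\bar Z|^2\le K$ on $[t,t']$. There are $\rho_0,C>0$, depending only on $K$, such that for $\chi\in L^\infty(\mc F_{t'};\R^N)$ with $\|\chi\|_\infty\le\rho_0$, equation \eqref{eq:pert} has a bounded solution on $[t,t']$ with $\eta_{t'}=\chi$ and
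\[
\eta_t=\bar\E[\Xi_{t,t'}^\top\chi\,|\,\mc F_t]+\mc N(\chi).
\]
Here $\mc N(0)=0$, and $\mc N$ is $C\rho$-Lipschitz in $L^\infty$ on each ball of radius $\rho\le\rho_0$. If $\chi$ vanishes on an event known at a stopping time in $[t,t']$, then $(\eta,\zeta)$ vanishes on that event from that time on.
\end{proposition}

\begin{proof}
This is the iteration of \cite{Tev}. Replace $\mc Q(\zeta)$ by a given process $h$. The conditional $L^2$ estimate for Lipschitz BSDEs and the energy inequality give
\[
\|\eta\|_\infty+\|\zeta\|_{\bar\PP}\le C\big(\|\chi\|_\infty+\||h|^{1/2}\|_{\bar\PP}^2\big).
\]
Since $|\mc Q(\zeta)-\mc Q(\tilde\zeta)|\le2(|\zeta|+|\tilde\zeta|)|\zeta-\tilde\zeta|$, Picard iteration from zero contracts on a ball of radius $2C\rho$ for small $\rho$, and it yields the Lipschitz bound. No constant depends on the dimension. When $h=0$, $\xi\cdot\eta$ is a martingale, which identifies the linear term. The last assertion holds for every iterate.
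\end{proof}

We shall use the following consequence of the support theorem of Stroock and Varadhan \cite{SV}. For a diffusion whose coefficients are smooth and bounded with all their derivatives, the support of the law at a time $t>0$ is invariant under the flows of constant linear combinations of the diffusion vector fields, frozen at time $t$. Indeed, this support is the closure of the set of endpoints of the controlled equation, and any control can be completed by an arbitrarily fast final segment.

The next proposition is the main step. In a duel, a solution of \eqref{eq:adj} grows in mean faster than the contest is decided.

\begin{proposition}\label{prop:growth}
There is an absolute constant $\ell_*$ with the following property. Let $N=2$, let $\ell_t$ be as in \eqref{eq:markov}, and assume $U>\ell_*$. There are $\vartheta\in(0,\frac14]$ and $\varpi<1$, depending only on $\lambda$, such that if $T-t'=\vartheta(T-t)$, then on $\{|\ell_t|\le\ell_*\}$,
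\begin{equation}\label{eq:growth}
\bar\E\big[|\Xi_{t,t'}e|\,\one_{\{|\ell_{t'}|\le\ell_*\}}\,\big|\,\mc F_t\big]\ge8|e|\quad(e\in\R^2),\qquad
\bar\PP\big(|\ell_{t'}|\le\ell_*\,\big|\,\mc F_t\big)\le\varpi .
\end{equation}
\end{proposition}

\begin{proof}
In this proof we write the coordinates of $\xi$ as subscripts. In the clock $ds=(2Ug_t)^2dt$, the pair $(\ell,\xi)$ solves
\begin{equation}\label{eq:stat}
d\ell=(p_1-p_2)ds+dB^1-dB^2,\qquad d\xi_1=-p_2\xi_2\,dB^1,\qquad d\xi_2=-p_1\xi_1\,dB^2
\end{equation}
until $|\ell|=U$, for a Brownian motion $B$. This system does not involve $\lambda$. We study it for all $\ell\in\R$ and $\xi\ne0$, with generator $\mc L$ and semigroup $\mc P_s$.

\textit{(i) A martingale that changes sign.} Let $M=p_1\xi_1-p_2\xi_2$. By \eqref{eq:ode},
\[
\mc LM=\xi_1\big(p_1'+\tfrac12p_1^2-p_1p_2\big)'-\xi_2\big(p_2'-\tfrac12p_2^2+p_1p_2\big)'=0 .
\]
The $p_i$ are bounded, so $M$ is a martingale. The diffusion fields are $\mc V_1=\partial_\ell-p_2\xi_2\partial_{\xi_1}$ and $\mc V_2=-\partial_\ell-p_1\xi_1\partial_{\xi_2}$. On the cylinder of pairs $(\ell,\xi/|\xi|)$, they are linearly independent outside the set $\{p_1\xi_1^2=p_2\xi_2^2\}$. On that set,
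\[
\mc V_1\big(p_1\xi_1^2-p_2\xi_2^2\big)=p_1\xi_1^2\,\mu(1-\mu)\Big(1\mp4\sqrt{\mu(1-\mu)}\Big),
\]
which vanishes for at most two values of $\ell$. Every trajectory of $\mc V_1$ therefore leaves the set. Hence every orbit of the two flows is open, and the connected cylinder is a single orbit. By the support theorem, $M$ takes both signs at time $1$ with positive probability, from every starting point.

It follows that $\psi=\mc P_1|M|-|M|$ is strictly positive. So is $\varphi=\int_0^1\mc P_s|M|\,ds$. Both are continuous and homogeneous of degree one in $\xi$, and $\varphi-\int\psi\,ds$ is a martingale along \eqref{eq:stat}. Since $p_1+p_2\le C/(1+|\ell|)$ and $\ell$ has bounded drift, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:phi}
\varphi\le C|\xi|/(1+|\ell|).
\end{equation}

\textit{(ii) Localization.} Let $a>0$ be smooth, with $a(\ell)=\ell^{-1/3}$ for $\ell\ge1$ and $a(\ell)=|\ell|^{-2/3}$ for $\ell\le-1$. Put $\Theta=a(\ell)\xi_1^2+a(-\ell)\xi_2^2$. By \eqref{eq:asym}, as $\ell\to+\infty$,
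\[
\mc L\Theta=-\big(\tfrac29+o(1)\big)\ell^{-7/3}\xi_1^2-\big(\tfrac29+o(1)\big)\ell^{-8/3}\xi_2^2+O(\ell^{-8/3})|\xi_1\xi_2| .
\]
This is negative for large $\ell$, because $\ell^{-8/3}=o(\ell^{-5/2})$. The case $\ell\to-\infty$ follows by exchanging the agents. By concavity of the square root, $\mc L\sqrt\Theta\le0$ for large $|\ell|$.

By homogeneity and compactness, we can fix $\varepsilon>0$ so small that $\psi-\varepsilon\mc L\sqrt\Theta>0$ everywhere and
\[
H=\varphi-\varepsilon\sqrt\Theta
\]
is positive for $|\ell|\le1$. Since $\sqrt\Theta\ge c|\xi|(1+|\ell|)^{-1/3}$, estimate \eqref{eq:phi} provides $\ell_*$ such that $H<0$ for $|\ell|\ge\ell_*$. On $\{|\ell|\le\ell_*\}$, compactness shows that $H\le C|\xi|$ and that the drift $\psi-\varepsilon\mc L\sqrt\Theta$ of $H$ is at least $cH$.

\textit{(iii) Return to the original clock.} As $U>\ell_*$, we have $(2Ug_t)^2\ge c(\lambda)/(T-t)$ on $\{|\ell_t|\le\ell_*\}$. By Tanaka's formula, $(T-t)^{\gamma}H^+(\ell_t,\xi_t)$ is a local submartingale for some $\gamma=\gamma(\lambda)>0$. It is a submartingale on compact subintervals of $[0,T)$, where $\bar Z$ is bounded.

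Start from $|\ell_t|\le\ell_*$ and $|\xi_t|=1$. When half of the remaining time has passed, $\ell$ has full support in $[-U,U]$ and $\xi\ne0$, so the mean of $H^+$ is positive. By continuity, compactness and scaling, this mean is bounded below by a constant depending only on $\lambda$. Hence $\bar\E[H^+(\ell_{t'},\xi_{t'})\,|\,\mc F_t]\ge c\vartheta^{-\gamma}$. Since $H^+\le C|\xi|\one_{\{|\ell|\le\ell_*\}}$, the first inequality in \eqref{eq:growth} holds for small $\vartheta$. The second follows from full support and compactness in the same way.
\end{proof}

\subsection{Continuum of Nash Equilibria}

Define $\lambda_*$ by $\lambda_*+2\sinh(\lambda_*/2)=\ell_*$.

\begin{theorem}\label{thm:N}
Let $\lambda>\lambda_*$, $N\ge2$, $1\le k<N$ and $T>0$.
\begin{itemize}
\item[(a)] For every $x\in\R^N$, the set $\mc E(x)$ contains a neighborhood in $\R^N$ of the Markov equilibrium payoff $v(T,x)$.
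\item[(b)] There are $\rho>0$, depending only on $\lambda$, and $D_0=D_0(N,\lambda)$ with the following property. Suppose that $x^i=x^j$, that $k-1$ agents are at least $D_0\sqrt T$ above this pair, and that the others are at least $D_0\sqrt T$ below it. Then the projection of $\mc E(x)$ on the coordinates $i,j$ contains a disc of radius $\rho$.
\end{itemize}
\end{theorem}

\begin{proof}
We construct bounded solutions of \eqref{eq:pert} that vanish near $T$ but not initially. Fix $t_0<T$, and set $\tau_n=\vartheta^n(T-t_0)$ and $t_n=T-\tau_n$. Fix a duel $F$ with pair $\{i,j\}$, and compute $\ell_t$ from $X^i-X^j$. Write vectors as $\chi=(\chi',\chi'')$, where $\chi'$ collects the coordinates $i,j$. For a large constant $D$, let
\begin{gather*}
\varsigma=\inf\{t\ge t_0:\ d_F(X_t)\le D\sqrt{T-t}\},\qquad B_n=\{|\ell_{t_n}|\le\ell_*\},\\
A_n=\{\varsigma>t_n\}\cap\bigcap_{m\le n}\big(B_m\cap\{d_F(X_{t_m})>2D\sqrt{\tau_m}\}\big).
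\end{gather*}
On $A_n$, the duel is still undecided and undisturbed. Since $|\ell_t|\to U>\ell_*$, almost surely only finitely many $A_n$ occur.

\textit{(i) One stage of an isolated duel.} Let $\Gamma_n$ be $\Xi_{t_n,t_{n+1}}$ multiplied by the Girsanov density of $\bar u$ on $[t_n,t_{n+1}]$. Then $\bar\E[\Xi_{t_n,t_{n+1}}^\top\chi\,|\,\mc F_{t_n}]=\E[\Gamma_n^\top\chi\,|\,\mc F_{t_n}]$. Under $\PP$, $\Gamma_n$ is the flow of a linear equation whose coefficients are linear in $\bar Z$. Let $\Gamma_n^F$ be the same flow with $\nabla v^F$ in place of $\bar Z$. It is block diagonal, with the two-player flow on the pair and the two-player density times the identity on the other coordinates. We may thus write
\[
\one_{A_n}\E\big[(\Gamma_n^F)^\top\chi\,\one_{B_{n+1}}\,\big|\,\mc F_{t_n}\big]=(L_n'\chi',L_n''\chi'').
\]
By \eqref{eq:growth}, $L_n''$ has norm at most $\varpi$ on $L^\infty$.

For a fixed starting value $\ell_{t_n}\in[-\ell_*,\ell_*]$, the image of the unit ball under $L_n'$ is a convex subset of $\R^2$. By \eqref{eq:growth}, its support function is at least $8|e|$, so it contains the open disc of radius $8$. The two basis vectors therefore have preimages bounded by $1/7$, which are functionals of the increments of $X$. For nearby starting values, the images of these functionals form a matrix close to the identity, which we invert. A finite cover of $[-\ell_*,\ell_*]$ yields an $\mc F_{t_{n+1}}$-measurable $2\times2$ matrix $I_n$, of operator norm at most $\frac12$, such that
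\begin{equation}\label{eq:inv}
L_n'(I_ny)=\one_{A_n}y\qquad\text{for all }y\in L^\infty(\mc F_{t_n};\R^2).
\end{equation}

\textit{(ii) One stage of the full game.} Let $\mc S_n(\chi)$ be the value at $t_n$ of the solution of \eqref{eq:pert} with value $\one_{A_{n+1}}\chi$ at $t_{n+1}$. To define it, apply Proposition~\ref{prop:small} with the coefficient $\bar Z\one_{A_n}\one_{\{t<\varsigma\}}$. The solution vanishes outside $A_n$ and after $\varsigma$, so it solves \eqref{eq:pert} itself. Before $\varsigma$, estimate \eqref{eq:close} gives
\begin{equation}\label{eq:Zclose}
|\bar Z-\nabla v^F|\le C_{N,\lambda}\,e^{-cD^2}/\sqrt{T-t}.
\end{equation}
For large $D$, the constant $K$ in Proposition~\ref{prop:small} therefore depends only on $\lambda$.

On $A_n$, the events $A_{n+1}$ and $B_{n+1}$ agree unless $X$ moves by at least $D\sqrt{\tau_n}$ during the stage. Together with \eqref{eq:Zclose} and the $L^2$ stability of linear equations, this shows that
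\[
\E\big[|\Gamma_n\one_{A_{n+1}}-\Gamma_n^F\one_{B_{n+1}}|\,\big|\,\mc F_{t_n}\big]\to0\quad\text{as }D\to\infty,
\]
uniformly in $n$ and on $A_n$. Use the norm $\max(\|\chi'\|_\infty,\|\chi''\|_\infty)$ and write
\[
\mc S_n(\chi)=(L_n'\chi',L_n''\chi'')+E_n(\chi).
\]
Then $E_n(0)=0$ and $E_n(\chi)$ vanishes outside $A_n$. The map $E_n$ is the sum of a linear map of norm at most $\varepsilon_D$, where $\varepsilon_D\to0$ as $D\to\infty$, and a map that is $C_\lambda\rho$-Lipschitz on the ball of radius $\rho$. Choose $\rho=\rho(\lambda)$ and then $D$ so that $\varepsilon_D+C_\lambda\rho\le(1-\varpi)/2$.

\textit{(iii) Concatenation of the stages.} Let $y\in L^\infty(\mc F_{t_0};\R^2)$ with $\|y\|_\infty\le\rho$. For sequences $\chi_n\in L^\infty(\mc F_{t_n};\R^N)$ of norm at most $\rho$, consider the equations
\begin{equation}\label{eq:fix}
\chi_0'=y,\qquad\chi_{n+1}'=I_n\big(\chi_n'-E_n'(\chi_{n+1})\big),\qquad\chi_n''=L_n''\chi_{n+1}''+E_n''(\chi_{n+1}).
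\end{equation}
The pair is thus steered forward in time, while the other agents are solved backward. In the supremum norm over $n$, the right sides map the ball into itself, with Lipschitz constant at most $\max(\frac34,\frac{1+\varpi}2)<1$. Hence \eqref{eq:fix} has a unique solution in the ball. It is Lipschitz in $y$ and has norm at most $\|y\|_\infty$.

By \eqref{eq:inv}, $\mc S_n(\chi_{n+1})=\one_{A_n}\chi_n$ for all $n$. The stage solutions therefore join into a bounded continuous solution $\eta$ of \eqref{eq:pert} on $[t_0,T)$, with $\eta_{t_0}=\one_{A_0}\chi_0$. It vanishes from the first $t_n$ at which $A_n$ fails. So $(\bar Y+\eta,\bar Z+\zeta)$ solves \eqref{eq:bsde} on $[t_0,T]$.

For (b), take $t_0=0$ and $D_0=3D$. Then $A_0$ is certain and $\eta_0'=y$ is an arbitrary vector of length at most $\rho$. Proposition~\ref{prop:bsde} concludes.

\textit{(iv) Reduction of (a) to a linear map.} Take $t_0=T/2$. Dropping the nonlinear part of $E_n$ in \eqref{eq:fix} defines a bounded linear map $\mc K_F$ with $\eta_{t_0}=\mc K_Fy+O(\|y\|_\infty^2)$. By \eqref{eq:fix},
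\begin{equation}\label{eq:K}
(\mc K_Fy)'=\one_{A_0}y,\qquad\|(\mc K_Fy)''\|_\infty\le\frac{\varepsilon_D}{1-\varpi}\|y\|_\infty .
\end{equation}
By uniqueness of the fixed point, $\mc K_F$ commutes with multiplication by indicators of events in $\mc F_{t_0}$.

The cones $\mc C_F$ are disjoint, so the perturbations for different duels live on disjoint events and can be added. For a small family $y=(y_F)$, extend their sum to $[0,t_0]$ by Proposition~\ref{prop:small}. This gives an equilibrium whose payoff depends continuously on $y$ and equals
\[
v(T,x)+\mc Ay+O(\|y\|_\infty^2),\qquad\mc Ay=\bar\E\Big[\Xi_{0,t_0}^\top\sum_F\mc K_Fy_F\Big].
\]
If $\mc A$ is onto $\R^N$, we compose with a linear right inverse, and Brouwer's theorem gives (a).

\textit{(v) Surjectivity.} Let $\xi$ solve \eqref{eq:adj} with a deterministic $\xi_0\ne0$. The support of $(X_{t_0},\xi_{t_0}/|\xi_{t_0}|)$ is invariant under transport along polygonal paths in $\R^N$ by the equations
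\[
d\xi^m=\sum_{l\ne m}\xi^l\,\partial_mv^l(\tau_0,x)\,dx^m .
\]
Fix a set $S$ of $k$ agents and a large $L$. The support contains a point $(x_*,\xi_*)$ at which the agents of $S$ are at $L\sqrt{\tau_0}$ and the others are at $-L\sqrt{\tau_0}$. Choose $i$ with $|\xi_*^i|\ge1/\sqrt N$ and any $j$ on the opposite side. Move both agents linearly to $0$, and let $F$ be the resulting duel.

We have $d_S\ge cL\sqrt{\tau_0}$ on the first half of this path and $d_F\ge cL\sqrt{\tau_0}$ on the second. By \eqref{eq:close}, as $L\to\infty$, the transport matrix differs by $o(1)$ from that of $v^F$ along the second half. The latter is block diagonal. Both it and its inverse have operator norm at most $e^{C\lambda}$, because $V^1$ and $V^2$ are monotone with range in $[0,\lambda]$. At the end of the path we thus have $\ell=0$, $d_F>2D\sqrt{\tau_0}$ and $|\xi'|>c_*|\xi|$ for large $L$. The constant $c_*>0$ depends only on $N$ and $\lambda$.

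For this duel, the event $A=A_0\cap\{|\xi_{t_0}'|>c_*|\xi_{t_0}|\}$ therefore has positive probability. We may assume that $D$ was chosen with $\varepsilon_D<c_*(1-\varpi)$. Take $y_F=\one_A\xi_{t_0}'/|\xi_{t_0}'|$, and take zero for the other duels. By \eqref{eq:K},
\[
\xi_0\cdot\mc Ay=\bar\E[\xi_{t_0}\cdot\mc K_Fy_F]\ge\Big(c_*-\frac{\varepsilon_D}{1-\varpi}\Big)\bar\E\big[|\xi_{t_0}|\one_A\big]>0 .
\]
No nonzero vector annihilates the range of $\mc A$, so $\mc A$ is onto.
\end{proof}

\section{Two Agents}\label{sec:two}

Theorem~\ref{thm:N} is local in the payoffs. For $N=2$ and $k=1$, we now describe the whole payoff set for large prizes. The construction is explicit and independent of Section~\ref{sec:N}.

\subsection{Lenses}

Let $P,Q\in\R^2$ satisfy $P_1>Q_1$ and $P_2<Q_2$. Let $h$ be locally Lipschitz on $(0,\infty)$, with $\min(s,s^2)\le h(s)\le\max(s,s^2)$. There is a unique decreasing function $f_h$ on $[Q_1,P_1]$ such that
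\begin{equation}\label{eq:arc}
f_h''=h(-f_h'),\qquad f_h(Q_1)=Q_2,\qquad f_h(P_1)=P_2 .
\end{equation}
Indeed, $s=-f_h'$ solves $s'=-h(s)\ge-s-s^2$, so $\int s$ increases continuously from $0$ to $\infty$ with the initial value of $s$. The function $f_h$ is continuous under locally uniform convergence of $h$. By the maximum principle, it decreases when $h$ increases.

Let $f^+$ and $f^-$ correspond to $h=\min(s,s^2)$ and $h=\max(s,s^2)$. The \emph{lens} with tips $P$ and $Q$ is
\[
\Lambda(P,Q)=\{y:\ Q_1<y_1<P_1,\ f^-(y_1)<y_2<f^+(y_1)\},
\]
and $\bar\Lambda(P,Q)$ is defined with weak inequalities. Its boundary is explicit. Where $h=s$, $y_2$ is affine in $e^{-y_1}$. Where $h=s^2$, $y_1$ is affine in $e^{-y_2}$. The pieces meet where the slope is $-1$, and the description is symmetric in the two agents.

The link with the game is the following identity. Suppose that $(Y,Z)$ has the dynamics \eqref{eq:bsde}. Put $s=-f_h'(Y^1)$, $\Upsilon=Z^2+sZ^1$ and $dW^j=dX^j-Z^{jj}dt$. It\^o's formula gives
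\begin{align}
d\big(Y^2-f_h(Y^1)\big)={}&\tfrac12\Big[(s-h(s))(Z^{11})^2+(s^2-h(s))(Z^{12})^2\Big]dt\notag\\
&+\Upsilon_1\,dW^1+\Upsilon_2\big(dW^2+\tfrac12(Z^{22}-sZ^{12})dt\big).\label{eq:ito}
\end{align}
We use it first to show that a short burst of effort can send any point of a lens to one of its tips, while the standing $w$ barely moves.

\begin{proposition}\label{prop:burst}
Let $\varsigma_0<T$ be a stopping time, let $y\in\Lambda(P,Q)$ be $\mc F_{\varsigma_0}$-measurable, and let $0<\varepsilon<\min(w_{\varsigma_0},1-w_{\varsigma_0})$. There are a stopping time $\varsigma_1<T$ and a pair $(Y,Z)$ with the dynamics \eqref{eq:bsde} on $[\varsigma_0,\varsigma_1]$ such that $Y_{\varsigma_0}=y$ and $Y_{\varsigma_1}\in\{P,Q\}$. On this interval, $Y\in\bar\Lambda(P,Q)$, $Z^{ii}\ge0$ and $|w-w_{\varsigma_0}|<\varepsilon$.
\end{proposition}

\begin{proof}
For $\nu\in\R$, let $\theta_\nu(s)=s^\nu/(1+s^\nu)$ and $h_\nu=\theta_\nu s+(1-\theta_\nu)s^2$. As $\nu\to\pm\infty$, we have $f_{h_\nu}\to f^\pm$. Hence $y$ lies on the graph of some $f=f_{h_\nu}$, and the least such $\nu$ is a Borel function of $y$. Regard $s=-f'$ and $\theta=\theta_\nu(s)$ as smooth functions of $Y^1$, and set
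\[
\kappa_t=\frac{g_t}{\varepsilon-|w_t-w_{\varsigma_0}|},\qquad Z^1=\kappa_t\big(\sqrt\theta,-\sqrt{1-\theta}\big),\qquad Z^2=-sZ^1 .
\]
With these choices, \eqref{eq:bsde} is a forward equation driven by $X$, with coefficients Lipschitz in $Y^1$ locally in time. We solve it from $y$ until $Y^1$ reaches $Q_1$ or $P_1$. The right side of \eqref{eq:ito} vanishes, so $Y$ stays on the graph of $f$.

In the clock $\int\kappa_t^2dt$, the process $Y^1$ is a Brownian motion with bounded drift, so it exits in finite clock time. The process $w$ is a time-changed Brownian motion that moves by $\varepsilon$ before $T$. The clock diverges at that moment, because the inverse square of a Brownian motion is not integrable up to its first zero. Therefore $Y^1$ exits first.
\end{proof}

\subsection{Equilibrium Payoffs}

\begin{theorem}\label{thm:two}
Let $N=2$, $k=1$ and $w_0=\Phi((x^1-x^2)/\sqrt{2T})$.
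\begin{itemize}
\item[(a)] For every $\lambda>0$, we have $\mc E(x)\subset\bar\Lambda((\lambda,0),(0,\lambda))$.
\item[(b)] Fix $x$ and $T$. As $\lambda\to\infty$, there are points
\[
P^\lambda=(\lambda+2\log w_0,\;0)+o(1),\qquad Q^\lambda=(0,\;\lambda+2\log(1-w_0))+o(1)
\]
such that $\mc E(x)\supset\{P^\lambda,Q^\lambda\}\cup\Lambda(P^\lambda,Q^\lambda)$ for all large $\lambda$. These payoffs are attained with nonnegative efforts.
\item[(c)] If $x^1=x^2$, then as $\lambda\to\infty$,
\[
\inf\{y:(y,y)\in\mc E(x)\}=1+o(1),\qquad\sup\{y:(y,y)\in\mc E(x)\}=\log\lambda+o(1).
\]
The Markov equilibrium pays $2\log2+o(1)$ to each agent.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{(i) Outer bound.} Take the tips $(\lambda,0)$ and $(0,\lambda)$, and any solution of \eqref{eq:bsde}. By Proposition~\ref{prop:bsde}, $Y^1\in[0,\lambda]$ and $Z$ has finite BMO norm. The second line of \eqref{eq:ito} is thus a martingale increment under an equivalent measure. The bracket is nonnegative for $f^+$ and nonpositive for $f^-$. Since $Y^2_T=f^\pm(Y^1_T)$, we get $f^-(Y_0^1)\le Y_0^2\le f^+(Y_0^1)$. This proves (a).

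\textit{(ii) Lenses with a distant tip.} Suppose that $y^\lambda\to y$, $\hat P^\lambda\to P$ and $\hat Q^\lambda\to(0,+\infty)$, where
\begin{equation}\label{eq:crit}
0<y_1<P_1,\qquad y_1e^{y_2}>P_1e^{P_2}.
\end{equation}
Evaluate the solutions of \eqref{eq:arc} with these tips at $y_1^\lambda$. For $h=s^2$ the value tends to $P_2+\log(P_1/y_1)<y_2$, and for $h=s$ it tends to $+\infty$. Both solutions lie between $f^-$ and $f^+$. Hence $y^\lambda\in\Lambda(\hat P^\lambda,\hat Q^\lambda)$ for large $\lambda$.

\textit{(iii) Four profile curves.} Fix $0<\delta<\min(w_0,1-w_0)$. Put $\gamma=4(1-\delta)/\delta$, $\kappa=U/(1-\delta)$ and $w_\pm=\delta\pm m/\kappa$, where $m$ will depend only on $\delta$. For large $\lambda$ we have $0<w_-<w_+<\frac12$. Define
\begin{align*}
\mathsf R(w)&=\big(\Psi(\ell)-\Psi(-U),\;\Psi(-\ell)-\Psi(-U)\big),&\ell&=\kappa(w-\delta),\\
\mathsf L(w)&=\big(c_1+\Psi(\hat\ell),\;c_2+\Psi(-\hat\ell)\big),&\hat\ell&=\kappa(w-w_-)/4,
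\end{align*}
with $c_1,c_2$ chosen so that $\mathsf L(0)=(0,\lambda)$. Note that $\mathsf R(1)=(\lambda,0)$. Since $\kappa w_-/4\sim U/\gamma$, \eqref{eq:asym} gives $c_1\to0$ and $c_2\to2\log\gamma$.

Let $\tilde{\mathsf R}$ and $\tilde{\mathsf L}$ be the mirror images, obtained by exchanging the agents and replacing $w$ with $1-w$. All four are profile curves. As $\lambda\to\infty$, we have $\tilde{\mathsf R}(w_\pm)\to(0,+\infty)$ and
\begin{align*}
\mathsf R(w_-)&\to(\Psi(-m),\Psi(m)),&\mathsf L(w_-)&\to(2\log2,\;2\log(2\gamma)),\\
\mathsf L(w_+)&\to(\Psi(m/2),\;2\log\gamma+\Psi(-m/2)),&\mathsf R(w_+)&\to(\Psi(m),\Psi(-m)).
\end{align*}
In each line, call the left limit $y$ and the right limit $P$. Then $0<y_1<P_1$. As $m\to\infty$, the ratio $y_1e^{y_2}/(P_1e^{P_2})$ tends to $\infty$ in the first line and to $\gamma^2>1$ in the second. Fix $m$ so that \eqref{eq:crit} holds in both. By step (ii), for large $\lambda$,
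\begin{equation}\label{eq:selfgen}
\mathsf R(w_-)\in\Lambda\big(\mathsf L(w_-),\tilde{\mathsf R}(w_-)\big),\qquad
\mathsf L(w_+)\in\Lambda\big(\mathsf R(w_+),\tilde{\mathsf R}(w_+)\big).
\end{equation}

\textit{(iv) Construction of equilibria.} We let $Y$ follow one curve until $w$ reaches its switching level. We then apply Proposition~\ref{prop:burst}, using \eqref{eq:selfgen} or its mirror image, to pass to another curve:
\begin{center}
\begin{tabular}{cccc}
\hline
curve & terminal end & switching level & next curve\\
\hline
$\mathsf R$ & $1$ & $w_-$ & $\mathsf L$ or $\tilde{\mathsf R}$\\
$\mathsf L$ & $0$ & $w_+$ & $\mathsf R$ or $\tilde{\mathsf R}$\\
$\tilde{\mathsf R}$ & $0$ & $1-w_-$ & $\tilde{\mathsf L}$ or $\mathsf R$\\
$\tilde{\mathsf L}$ & $1$ & $1-w_+$ & $\tilde{\mathsf R}$ or $\mathsf R$\\
\hline
\end{tabular}
\end{center}
A burst ends exactly at the value that the next curve takes at the old switching level, but $w$ has moved by less than $\varepsilon$. We compensate by dilating the argument of the next curve about its terminal end. For example, if the burst ends at $\mathsf L(w_-)$ with $w=w'$, we continue with $w\mapsto\mathsf L(ww_-/w')$. This is again a profile curve with the correct terminal value. Since lenses are open, its value at its own switching level still lies in the required lens if $\varepsilon$ is small. Every burst aims at the undilated values, so one $\varepsilon$ serves throughout.

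Each new run starts between its terminal end and its switching level, at a distance bounded below from the latter. As $w$ is continuous on $[0,T]$, there are almost surely finitely many runs. The last one reaches its terminal end at time $T$, so $Y_T=G(X_T)$. We have built a solution of \eqref{eq:bsde} with $Z^{ii}\ge0$.

The construction can start at $P^\lambda=\mathsf R(w_0)$ or at $Q^\lambda=\tilde{\mathsf R}(w_0)$. With an initial burst, it can start anywhere in $\Lambda(P^\lambda,Q^\lambda)$. By \eqref{eq:asym},
\[
\mathsf R(w_0)=\Big(\lambda+2\log\frac{w_0-\delta}{1-\delta},\;0\Big)+o(1),
\]
and symmetrically for $\tilde{\mathsf R}(w_0)$. Letting $\delta\to0$ slowly enough as $\lambda\to\infty$ proves (b).

\textit{(v) Symmetric payoffs.} For tips $(a,b)$ and $(b,a)$ with $a>b$, the graphs of $f^\pm$ are symmetric. They cross the diagonal at points $y^\pm\le(a+b)/2$ with slope $-1$. We have $h=s$ on $f^+$ to the left of $y^+$, and on $f^-$ to the right of $y^-$. Integration gives
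\[
a-y^+=e^{y^+-b}-1,\qquad y^--b=1-e^{y^--a}.
\]
When $x^1=x^2$, both the outer and the inner lens have this form, with $a=\lambda+O(1)$ and $b=o(1)$. Hence $y^+=\log\lambda+o(1)$ and $y^-=1+o(1)$ for both. The Markov payoff is $\Psi(0)-\Psi(-U)$. This proves (c).
\end{proof}

\section{Application to Early-Stage Venture Investments}\label{sec:app}

As in \cite{FFB}, let the states be the market values of start-ups, and let the prize be the next round of funding. By \eqref{eq:lambda}, $\lambda$ is large when that round is valuable, effort is effective or cheap, or valuations have low volatility. Suppose that $\lambda>\lambda_*$ and that the start-ups observe each other. By Theorem~\ref{thm:N}, no choice of cohort size, quota, duration or common support $\gamma_t$ makes the outcome determinate. There are equilibria that every start-up strictly prefers to the Markov equilibrium. Since payoffs sum to $k\lambda$ minus the total cost of effort, less is spent on effort in these equilibria.

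With two finalists and a large prize, the differences are substantial. From a tie, the Markov equilibrium spends $\lambda-4\log2+o(1)$ on effort, which is almost the whole prize. The equilibrium with payoff $P^\lambda$ spends only $2\log2+o(1)$. From any fixed initial state, that equilibrium selects start-up $1$ with probability at least $P_1^\lambda/\lambda=1-O(1/\lambda)$, even if it starts behind. The selection then reflects which start-up is expected to fight, and not which one has the higher initial value.

The investor has a simple remedy. Suppose that independent Gaussian evaluation errors, of any positive variance, are added to the terminal values before ranking. The expected prize is then a Lipschitz function of the terminal state, and the equilibrium is unique by Proposition~\ref{prop:unique}.

\section{Discussion and Concluding Remarks}\label{sec:end}

A sharp selection rule looks the same at every scale, so a close contest has infinitely many stages before the deadline. Above a universal prize level, each stage amplifies changes in continuation payoffs. Such changes can then sustain one another without any change in the final reward. This gives a continuum of equilibria for every population size, although the limiting model of Section~\ref{sec:limit} has only one. It also shows that a Markovian quadratic BSDE system with the structure of \cite{BF,XZ} can have many bounded solutions once its terminal datum has a single jump across a hyperplane.

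The results have limits. They concern a fixed prize, and not the two continuous penalties of \cite{FFB}. The new equilibria depend on the past, and we do not decide whether Markov equilibria are unique. The constant $\lambda_*$ is not explicit, and our uniqueness bound $\lambda_0(N)$ depends on $N$. Finally, the neighborhood in Theorem~\ref{thm:N}(a) may shrink as $N$ grows, and part (b) concerns special initial states. We therefore make no claim that the mean-field approximation fails. Whether all of these equilibria converge to the mean-field equilibrium for every prize is a question that we leave open.

\begin{thebibliography}{99}
\small
\bibitem{APS} D. Abreu, D. Pearce, E. Stacchetti, Toward a theory of discounted repeated games with imperfect monitoring, Econometrica 58 (1990).
\bibitem{BZ16} E. Bayraktar, Y. Zhang, A rank-based mean field game in the strong formulation, Electron. Commun. Probab. 21 (2016).
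\bibitem{BZ21} E. Bayraktar, Y. Zhang, Terminal ranking games, Math. Oper. Res. 46 (2021).
\bibitem{BF} A. Bensoussan, J. Frehse, Smooth solutions of systems of quasilinear parabolic equations, ESAIM Control Optim. Calc. Var. 8 (2002).
\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry, P.-L. Lions, The Master Equation and the Convergence Problem in Mean Field Games, Princeton University Press, 2019.
\bibitem{FFB} R. Foguen Tchuendom, D. Firoozi, M. Breton, Ranking quantilized mean-field games with an application to early-stage venture investments, arXiv:2507.00853 (2025).
\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, Commun. Inf. Syst. 6 (2006).
\bibitem{Jac} J. Jackson, On quasilinear parabolic systems and FBSDEs of quadratic growth, Ann. Appl. Probab. 34 (2024).
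\bibitem{JZ} J. Jackson, G. \v Zitkovi\'c, Existence and uniqueness for non-Markovian triangular quadratic BSDEs, SIAM J. Control Optim. 60 (2022).
\bibitem{JS} H. Jia, V. \v Sver\'ak, Are the incompressible 3d Navier--Stokes equations locally ill-posed in the natural energy space?, J. Funct. Anal. 268 (2015).
\bibitem{Kaz} N. Kazamaki, Continuous Exponential Martingales and BMO, Lecture Notes in Mathematics 1579, Springer, 1994.
\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games, Jpn. J. Math. 2 (2007).
\bibitem{LR} E. P. Lazear, S. Rosen, Rank-order tournaments as optimum labor contracts, J. Polit. Econ. 89 (1981).
\bibitem{Ryv} D. Ryvkin, To fight or to give up? Dynamic contests with a deadline, Management Sci. 68 (2022).
\bibitem{San} Y. Sannikov, Games with imperfectly observable actions in continuous time, Econometrica 75 (2007).
\bibitem{SV} D. W. Stroock, S. R. S. Varadhan, On the support of diffusion processes with applications to the strong maximum principle, Proc. Sixth Berkeley Symp. Math. Statist. Probab., Vol. III, 1972.
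\bibitem{Tev} R. Tevzadze, Solvability of backward stochastic differential equations with quadratic growth, Stochastic Process. Appl. 118 (2008).
\bibitem{Wang} S. Wang, Universal existence and generic uniqueness for quadratic BSDE systems in a two-player stochastic differential game, arXiv:2609.29762 (2026).
\bibitem{XZ} H. Xing, G. \v Zitkovi\'c, A class of globally solvable Markovian quadratic BSDE systems and applications, Ann. Probab. 46 (2018).
\end{thebibliography}

\end{document}
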